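# SCOUT: Optimal Reuse-or-Train Decisions without Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

A library of frozen specialists lets an operator adapt to new tasks without keeping earlier task data. The operator must then decide, while each task is still available, whether to train on it. We determine how well this can be done when the only evidence is the performance of stored models on the current task. The cost is training plus service loss, and the benchmark is a clairvoyant schedule that knows all future tasks and all transfer outcomes. Suppose that $n$ tasks arrive in random order and that the transfer losses in the two directions between any pair differ by at most a factor $\kappa\in[1,\infty]$. We prove that the optimal competitive ratio is
$$\Theta\big(\min\{\kappa^2+\log n,\ \sqrt n\}\big).$$
One learner, Specialist Creation from Observed Uses and Transfer (SCOUT), attains this ratio for every $\kappa$ without knowing it. Every rule that trains only when reuse fails has ratio $\Omega(n)$, even for symmetric transfer. When $\kappa$ is known, the factor on the clairvoyant's service loss can be brought arbitrarily close to $\kappa^2$, and no lower. No triangle inequality or model class is assumed. As a consequence, random-order incremental dominating set has an $O(\log n)$-competitive algorithm, even with irrevocable rejections.

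## 1 Introduction

Deployed policies often have to adapt under a data barrier: models may be kept, but the data of earlier tasks may not. Zhang et al. (2026) study this setting in chip placement. Their system, CARVE, trains each specialist from a frozen base and stores it unchanged. It checks stored specialists on a new task and trains only if none passes. They determine how many local cases a reliable check needs when the library is fixed.

Whether this procedure builds a good library is a separate question, and their experiments show why it matters. The specialist for the first circuit in their stream passed on five later circuits, while a specialist for another circuit was harmful on some others. On the five reused circuits, reuse also lowered the mean gain from 17.33% to 11.91%. Both the savings and the quality therefore depend on which tasks are chosen for training.

The data barrier makes this choice difficult in three ways. A skipped task cannot be used for training later. A specialist cannot be examined before it has been paid for. Even then, it cannot be tried on the earlier tasks where the library failed.

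We show that checks already contain the missing information, to an extent governed by the asymmetry of transfer. Suppose that specialists trained on earlier *failures* perform well on the current task. If transfer is roughly reciprocal, a specialist trained on the current task would have repaired those failures, and should repair later ones. Passing checks can thus be a reason to train. Our contributions are:

- **The optimal competitive ratio.** We give matching bounds for every degree of asymmetry. One learner attains them all, and its guarantee extends to streams with unknown change points.
- **A linear lower bound for reuse-first rules.** Never training after a successful check can cost $\Omega(n)$ when constant cost is possible.
- **A sharp account of the quality trade-off.** Under symmetric transfer, the expected loss at request $t$ can be kept within $O(k\log n/(\eta t))$ of the best $k$-specialist library that full replay could build. The expected training cost is an $O(\eta)$ fraction of the service loss, plus one.

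## 2 Continual adaptation with SCOUT

### 2.1 Workloads and permitted observations

A *workload* is a set $V$ of $n$ tasks, with repeated tasks counted separately. Training on $x$ produces a specialist whose loss on task $y$ is $\ell(x,y)\in[0,1]$. Training starts from the frozen base, so this loss does not depend on earlier decisions. Any training seeds can be fixed in advance. The base has loss $b(y)\in[0,1]$, and one training session costs $1$. A library $I$ has loss
$$\ell(I,y)=\min\Big\{b(y),\ \min_{x\in I}\ell(x,y)\Big\}.$$

The workload is arbitrary, and its tasks arrive in uniformly random order $x_1,\dots,x_n$. This includes independent draws from an unknown distribution. Write $Z_t=\{x_1,\dots,x_t\}$, and let $L_t$ be the set of tasks trained on before round $t$.

In round $t$, a *learner* observes $b(x_t)$ and the checks $\ell(x,x_t)$ for $x\in L_t$, and nothing else. It pays $\lambda_t=\ell(L_t,x_t)$ and then decides, possibly at random, whether to train on $x_t$. If it trains $N$ times, its cost is
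$$\mathrm{cost}=N+\sum_t\lambda_t.$$
A learner is *reuse-first* if it never trains when a stored specialist has loss zero on the current task.

A *schedule* $A\subseteq\{1,\dots,n\}$ is a set of training times chosen with knowledge of all losses and the entire order. Put
$$A_t=\{x_s:s\in A,\ s<t\},\qquad S(A)=\sum_t\ell(A_t,x_t),\qquad \mathrm{OPT}=\min_A\{|A|+S(A)\}.$$

For $\kappa\ge1$, a workload is *$\kappa$-reciprocal* if $\ell(x,y)\le\kappa\,\ell(y,x)$ for all $x,y$. Every workload is $\infty$-reciprocal by convention. For example, the excess risk of one task's optimal linear predictor on another task is $\kappa$-reciprocal when the input covariances are within a factor $\kappa$ of each other. Any symmetric pass/fail relation is $1$-reciprocal.

### 2.2 Deciding when to train

The learner is given a bound $T\ge2$ on the stream length. We take $T=n$ except in Corollary 3. Set $\Lambda=\log_2(2T)$ and $\sigma=T^{-2}$.

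A *scout* has a rate $\eta\in(0,1]$ and a forecast function $\varphi:[0,1]\to[0,1]$. It forecasts the loss of an untrained specialist from the check in the opposite direction:
$$p(x,y)=\varphi(\ell(y,x)),\qquad G_t(x,y)=\big(\ell(L_t,y)-p(x,y)\big)_+ .$$
Here $G_t(x,y)$ is the forecast gain on $y$ from training on $x$. The scout is *valid* on $V$ if $\ell\le p$ on $V\times V$. On a $\kappa$-reciprocal workload, $\varphi_\kappa(u)=\min\{1,\kappa u\}$ is valid and gives $p\le\kappa^2\ell$.

The scout has a weight $a_t(x)$ for every task and a price $\pi_t$. Initially $a_1(x)=\sigma$ and $\pi_1=1$.

**Train.** After serving $x_t$, the scout draws two independent bits. The *mark* $m_t$ is $1$ with probability $\eta\lambda_t$. The *promotion* $r_t$ is $1$ with probability $a_t(x_t)$. The scout requests training if either bit is $1$.

**Update.** Task $x$ receives the vote $v_t(x)=G_t(x,x_t)/\lambda_t\in[0,1]$ if $m_t=1$, and $v_t(x)=0$ otherwise. Then
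$$a_{t+1}(x)=\max\Big\{\sigma,\ 2^{-r_t\pi_t}\min\{1,2^{v_t(x)}a_t(x)\}\Big\},\qquad \pi_{t+1}=2^{-m_t}\min\{1,2^{r_t}\pi_t\}.\tag{1}$$
Votes raise weights. Promotions lower all weights, but appreciably only when promotions have been keeping pace with marks.

The weights need not be stored. The vote $v_s(x_t)$ depends only on $\lambda_s$ and on the check of the marked specialist $x_s$ on $x_t$. The scout therefore computes $a_t(x_t)$ on arrival by running (1) over its log. It needs no data from earlier tasks.

**Combine.** SCOUT runs scouts $j=0,\dots,\lfloor\log_2T\rfloor$ with independent coins and a shared library. Scout $j$ has rate $4^{-j}$ and forecast $\varphi_{\kappa_j}$, where $\kappa_j=2^j\sqrt\Lambda$. SCOUT trains whenever a scout requests it. In addition, whenever its cumulative loss reaches a new multiple of $q=\lceil\sqrt T\rceil$, it trains on the next $q$ tasks.

Below, $c$ and $C$ are positive absolute constants.

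**Theorem 1 (Optimal reuse without replay).** *Let $n\ge2$, $\kappa\in[1,\infty]$, and $\Gamma=\min\{\kappa^2+\log n,\sqrt n\}$.*

*(a) On every $\kappa$-reciprocal workload, SCOUT has $\mathbb E\,\mathrm{cost}\le C\,\Gamma\,(1+\mathbb E\,\mathrm{OPT})$.*

*(b) Every learner, even one given $\kappa$, has $\mathbb E\,\mathrm{cost}\ge c\,\Gamma\,(1+\mathbb E\,\mathrm{OPT})$ on some $\kappa$-reciprocal workload.*

*(c) Every reuse-first learner has $\mathbb E\,\mathrm{cost}\ge\frac n{45}(1+\mathbb E\,\mathrm{OPT})$ on some $1$-reciprocal workload.*

Proof sketch. The price limits each scout to about two promotions per mark, so invalid scouts do little harm. For a valid scout, the expected increase in weight from votes is cancelled by the expected decrease in loss from promotions. This keeps the total price paid logarithmic, so any one task can offer only a logarithmic total gain while its weight is low. Inserting a task at a random earlier position then bounds the damage from having skipped it. The lower bounds hide useful tasks among tasks with the same checks. Appendix A gives the proofs.

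The next result separates service quality from training cost. Let $\bar\ell(I)=\frac1n\sum_{y\in V}\ell(I,y)$.

**Theorem 2 (Quality under reuse).** *Let $n\ge2$, $\kappa<\infty$, and $0<\eta\le1/3$. Run a single scout with forecast $\varphi_\kappa$ and rate $\eta$ on a $\kappa$-reciprocal workload. Then $\mathbb EN\le1+3\eta\sum_t\mathbb E\lambda_t$, and for every $t$,*
$$\mathbb E\lambda_t\le\mathbb E\min_{I\subseteq Z_t}\Big\{\kappa^2\,\bar\ell(I)+\frac{13\Lambda|I|}{\eta t}\Big\}.\tag{2}$$
*For every schedule $A$,*
$$\mathbb E\,\mathrm{cost}\le(1+6\eta)\,\kappa^2\,\mathbb ES(A)+\frac{C\Lambda^2}{\eta}\,(1+\mathbb E|A|).\tag{3}$$
*For fixed $\kappa$, no learner achieves a constant factor below $\kappa^2$ on $\mathbb ES(A)$ with a polylogarithmic factor on $1+\mathbb E|A|$. For $\kappa=1$ and $1\le k\le n/16$, every learner has worst-case expected regret at least $\sqrt{nk}/2$ against schedules with $|A|\le k$.*

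Proof sketch. The best library in (2) depends on the set $Z_t$ but not on its order. Each member therefore arrived at a uniformly random time, and the insertion argument charges it $O(\Lambda/(\eta t))$. A union bound over training times shows that knowing the future is worth little to a schedule that trains rarely.

For $\kappa=1$, choosing $\eta=\min\{1/3,\Lambda\sqrt{k/n}\}$ in (3) gives regret $O(\sqrt{nk}\log n+k\log^2n)$. This is optimal up to logarithmic factors.

## 3 Deployment settings

### 3.1 Unknown change points

**Corollary 3.** *Let a stream of length at most $T$ consist of consecutive workloads $V_1,V_2,\dots$, each in an independent random order. Let $V_i$ be $\kappa_i$-reciprocal, with arbitrary losses between workloads. Let $\mathrm{OPT}_i$ be the optimum for $V_i$ starting from an empty library. Given only $T$, SCOUT satisfies*
$$\mathbb E\,\mathrm{cost}\le C\sum_i\min\{\kappa_i^2+\log T,\sqrt T\}\,(1+\mathbb E\,\mathrm{OPT}_i).$$

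Appendix A.4 proves this together with Theorem 1(a).

### 3.2 Validation on finitely many cases

**Corollary 4.** *Suppose that the true expected losses are $\kappa$-reciprocal. Suppose that each check averages a $[0,1]$-valued loss over $\lceil\gamma^{-2}\ln(2n^2)\rceil$ fresh independent cases of the current task. With forecast $\varphi(u)=\min\{1,\kappa u+(\kappa+1)\gamma\}$, inequality (3) holds for the true losses with an additional term $O(\kappa\gamma n)$.*

Appendix A.4 gives the proof.

### 3.3 Pass/fail transfer

With pass/fail outcomes, the problem becomes *incremental dominating set*. Vertices of a graph arrive one at a time, and the accepted vertices must dominate every prefix. The benchmark is the smallest set with this property for the realized order.

**Corollary 5.** *For every $n$-vertex graph in random order, an algorithm given $n$ accepts in expectation $O(\log n)$ times the expected incremental optimum. It accepts or rejects each vertex irrevocably on arrival and sees only edges to accepted vertices.*

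*Proof.* Set $b=1$. Set $\ell=0$ on edges and on the diagonal, and $\ell=1$ elsewhere. Run SCOUT, and accept $x_t$ if SCOUT trains on it or $\lambda_t=1$. The accepted set dominates every prefix, and its size is at most the cost. An incremental dominating set $D$ gives a schedule of cost at most $2|D|$. Apply Theorem 1(a) with $\kappa=1$. ∎

## 4 Related Works

Zhang et al. (2026) supply the setting and analyze validation for a fixed library. Lou (2026) and Oda (2026) study how a library can recognize recurring regimes or test whether a new expert is needed. Our benchmark also asks which tasks should supply the specialists.

Training with probability proportional to the current loss comes from Meyerson's (2001) algorithm for metric facility location. The closest technique is the learn-or-cover method of Gupta, Kehne, and Levin (2021, 2024), developed further by Gupta, Molinaro, and Russo (2025). It gives logarithmic ratios for random-order set cover and non-metric facility location. We borrow its balance between multiplicative learning and covering, and its use of a logarithmic potential. In those problems, every facility can be bought at any time, and each request reveals its cost to every facility. Here a facility is offered once, and only purchased facilities can be observed.

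Boyar et al. (2019) introduced the incremental benchmark for domination. They note that irrevocable rejection forces a linear ratio in adversarial order. When earlier vertices may be accepted later, Doron Arad, Gal, and Naor (2026) give an $O(\log^2\Delta)$ ratio for maximum degree $\Delta$, and an $\Omega(\log n)$ lower bound in random order. Corollary 5 matches that lower bound for unit weights, without late acceptance.

A floor on the weights is a standard way to track changing targets (Littlestone and Warmuth, 1994). Our deletion and counting arguments follow the idea of sample compression (Littlestone and Warmuth, 1986).

## 5 Conclusion

Checks on the current task suffice to build a near-optimal library when transfer is approximately reciprocal. The cost of asymmetry is quadratic until the ratio reaches $\sqrt n$. Attaining these bounds requires training on some tasks that the library already serves well.

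The results assume equal training prices and random order within each workload. They do not charge for checks, of which each task needs one per stored model. The lower bounds treat tasks and models as black boxes. We do not know whether the second logarithm in (3) is necessary, and we report no experiments.

## A Proofs

### A.1 Training requested by any scout

**Lemma 6.** *On any stream of length at most $T$, a scout makes at most $3\eta\sum_t\mathbb E\lambda_t+2/T$ training requests in expectation, whether or not it is valid.*

*Proof.* Let $M=\sum_tm_t$, so $\mathbb EM=\eta\sum_t\mathbb E\lambda_t$. Define $d_1=0$ and $d_{t+1}=(d_t+m_t-r_t\pi_t)_+$. Since $v_t\le m_t$, induction in (1) gives $a_t(x)\le\sigma2^{d_t}$. The price is a power of two, so every promotion falls in one of three cases.

- If $\pi_t\le1/2$, the promotion raises $\log_2\pi$ by one. This logarithm starts at zero, stays nonpositive, and falls only by one per mark. There are at most $M$ such promotions.
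- If $\pi_t=1$ and $d_t\ge1$, then $d_{t+1}=d_t+m_t-1$. In all rounds, $0\le d_{t+1}\le d_t+m_t$. There are at most $M$ such promotions.
- If $d_t<1$, a promotion has probability at most $2\sigma$. The expected number is at most $2/T$.

Adding the $M$ marks proves the lemma. ∎

### A.2 Gains left unused by a valid scout

Throughout Appendices A.2 and A.3, fix a workload $V$ with $n\le T$ and a scout that is valid on $V$. The run may start from any library, any weights in $[\sigma,1]$, and any price in $(0,1]$, all fixed before the order is drawn. Other parts of the learner may add specialists without looking ahead. Put
$$h=12\Lambda/\eta.$$

Validity is used through one consequence. If the task $x$ arriving in round $t$ is promoted, then for every $y\in V$,
$$\ell(L_{t+1},y)\le\ell(L_t,y)-G_t(x,y),\qquad G_s(x,y)=0\quad(s>t).\tag{4}$$
Also, $G_t(x,y)$ is nonincreasing in $t$, because the library only grows.

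**Lemma 7.** *Present any fixed subset $Y\subseteq V$ in random order $y_1,y_2,\dots$. For every $x\in V$,*
$$\mathbb E\sum_{t\le|Y|}(1-a_t(x))\,G_t(x,y_t)\le h-1.$$

*Proof.* We first show that $X=\mathbb E\sum_tr_t\pi_t$ is at most $10\Lambda$.

**Cancel votes against promotions.** Let $U_t=Y\setminus\{y_1,\dots,y_{t-1}\}$ and $u_t=|U_t|$. Define
$$\alpha_t=\sum_{z\in U_t}a_t(z),\qquad \beta_t=\eta\sum_{y\in U_t}\ell(L_t,y),\qquad \Phi_t=1+\alpha_t+\beta_t\in[1,2T+1].$$
Write $\mathbb E_t$ for expectation given the history before round $t$. Then $\mathbb E_tr_t=\alpha_t/u_t$ and $\mathbb E_tm_t=\beta_t/u_t$.

For $w\in[0,1]$ we have $2^w\le1+w$ and $2^{-w}\le1-w/2$. Hence (1) and (4) give
$$\alpha_{t+1}\le\Big(1-\frac{r_t\pi_t}2\Big)\alpha_t+\sum_{z\in U_{t+1}}a_t(z)v_t(z)+\frac1T,$$
$$\beta_{t+1}\le\beta_t-\eta r_t\sum_{y\in U_{t+1}}G_t(y_t,y).$$
The vote term in the first line and the subtracted term in the second have the same conditional expectation, namely
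$$\frac\eta{u_t}\sum_{z,y\in U_t,\ z\ne y}a_t(z)\,G_t(z,y).$$
Thus $\mathbb E_t\Phi_{t+1}-\Phi_t\le-\pi_t\alpha_t^2/(2u_t)+1/T$. Use $\ln\Phi_{t+1}-\ln\Phi_t\le(\Phi_{t+1}-\Phi_t)/\Phi_t$ and sum over $t$ to obtain
$$\mathbb E\sum_t\frac{\pi_t\alpha_t^2}{u_t\Phi_t}\le2\ln(2T+1)+2.\tag{5}$$

**Bound the total price.** Equation (1) gives $\pi_{t+1}\le\pi_t(1+r_t-m_t/2)$. Summing shows that $\mathbb E\sum_t\pi_tm_t\le2+2X$. Therefore
$$\mathbb E\sum_t\frac{\pi_t\Phi_t}{u_t}\le(1+\ln T)+X+(2+2X).\tag{6}$$
Multiply the inequality $\alpha_t\le\frac32\alpha_t^2/\Phi_t+\frac16\Phi_t$ by $\pi_t/u_t$, sum, and apply (5) and (6). This gives
$$X\le3\ln(2T+1)+3+\frac{3+\ln T}6+\frac X2.$$
Since $\Lambda\ge\max\{2,\ln(2T+1)\}$, it follows that $X\le10\Lambda$.

**Follow one weight.** By (1),
$$\log_2\frac{a_{t+1}(x)}{a_t(x)}+r_t\pi_t\ \ge\ \min\Big\{\log_2\frac1{a_t(x)},\ v_t(x)\Big\}\ \ge\ (1-a_t(x))\,v_t(x).$$
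The logarithms on the left sum to at most $\log_2(1/\sigma)=2\Lambda-2$. Given the history and $y_t$, the mean of $v_t(x)$ is $\eta G_t(x,y_t)$. The sum in the lemma is therefore at most $(12\Lambda-2)/\eta\le h-1$. ∎

The next lemma takes the place of replay.

**Lemma 8.** *Present $V$ in random order. For every $Z\subseteq V$ of size $t$ and every $x\in Z$,*
$$\mathbb E\big[G_t(x,x_t)\mid Z_t=Z\big]\le h/t.$$

*Proof.* Generate the order of $Z$ in two steps. Order $Z\setminus\{x\}$ at random as $y_1,\dots,y_{t-1}$, and insert $x$ at a uniform position $s\in\{1,\dots,t\}$. Use primes for the run on $y_1,\dots,y_{t-1}$ alone. With common coins, the two runs agree before round $s$.

If $s=t$, the gain is at most $1$. If $s<t$, then $x_t=y_{t-1}$, and (4) and monotonicity give
$$G_t(x,x_t)\le(1-r_s)\,G'_s(x,y_{t-1}).$$
The promotion has probability $a'_s(x)$. Given the history before round $s$, the tasks $y_{t-1}$ and $y_s$ have the same distribution. The expected gain for this $s$ is therefore at most $\mathbb E[(1-a'_s(x))G'_s(x,y_s)]$. Average over $s$ and apply Lemma 7 with $Y=Z\setminus\{x\}$. ∎

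### A.3 Comparison with a clairvoyant schedule

Define $p(I,y)$ and $S_p(A)$ like $\ell(I,y)$ and $S(A)$, using $p$ for specialist losses and the same base. Put
$$R(I)=\frac1n\sum_{y\in V}p(I,y),\qquad e_t=\mathbb E\lambda_t,\qquad W=\sum_te_t.$$
Since $\lambda_t\le b(x_t)$, every $I\subseteq V$ satisfies
$$\lambda_t\le p(I,x_t)+\sum_{x\in I}G_t(x,x_t).\tag{7}$$

**Lemma 9.** *For every $t$,*
$$e_t\le\mathbb E\min_{I\subseteq Z_t}\{R(I)+(h+2)|I|/t\}.\tag{8}$$
*For a schedule $A$, let $k=\mathbb E|A|$ and $P=\mathbb E\sum_tR(A_t)$. Then*
$$W\le P+(h+2)\Lambda k\qquad\text{and}\qquad W\le4P+4hk.\tag{9}$$

*Proof.* **Choose a library that ignores the order.** Fix $t$. Let $I$ minimize the objective in (8) over subsets of $Z_t$, and let $I'$ minimize the same objective over subsets of $Z_{t-1}$. Break ties by one fixed ordering of all subsets of $V$. Then $I=I'$ unless $x_t\in I$, an event of probability $\delta=\mathbb E|I|/t$.

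Let $\mu=\mathbb Ep(I,x_t)$. Since $I$ is determined by $Z_t$, inequality (7) and Lemma 8 give $e_t\le\mu+h\delta$. For $j\le t$, symmetry gives $\mathbb Ep(I,x_j)=\mu$. For $j>t$,
$$\mathbb Ep(I,x_j)\ge\mathbb Ep(I',x_j)-\delta=\mathbb Ep(I',x_t)-\delta\ge\mu-2\delta.$$
Averaging over $j$ yields $\mu\le\mathbb ER(I)+2\delta$, which proves (8). Substitute $A_t$ in the minimum and use $\sum_t1/t\le\Lambda$ to obtain the first bound in (9).

**Compare with an independent schedule.** Let $z_t(x)=\Pr(x\in A_{\lceil t/2\rceil})$, and let $z(x)$ be the probability that $A$ ever trains on $x$. Then
$$z_t(x)\le\min\{z(x),\ t/(2n)\},\qquad \sum_xz(x)=k.$$
Apply (7) to an independent copy of $A_{\lceil t/2\rceil}$. This gives
$$e_t\le\mathbb ER(A_{\lceil t/2\rceil})+\sum_xz_t(x)\,\mathbb EG_t(x,x_t).$$
The first terms sum to at most $2P$. Split each gain using
$$1\le\mathbf 1\{x\in Z_t\}+(1-a_t(x))+\mathbf 1\{x\notin Z_t\}\,a_t(x).$$

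By Lemma 8, the first part has expectation at most $(t/n)(h/t)=h/n$ for each $x$ and $t$. Its total contribution is at most $hk$. By Lemma 7 with $Y=V$, the second part also contributes at most $hk$.

The third part vanishes at $t=n$. For $t<n$, exchange $x_t$ and $x_{t+1}$ given the history before round $t$. Its contribution is at most
$$\frac{t(n-t)}{2n}\,\mathbb E\big[a_t(x_{t+1})G_t(x_{t+1},x_t)\big]\le\frac t2\,\mathbb E\big[a_t(x_t)G_t(x_t,x_{t+1})\big]\le\frac t2(e_t-e_{t+1}).$$
The last step uses (4) and $e_t=\mathbb E\ell(L_t,x_{t+1})$. These bounds sum to at most $W/2$. Hence $W\le2P+2hk+W/2$, as required. ∎

It remains to compare $P$ with the loss that the schedule actually pays. We use Proposition 1.1 of Chatterjee (2007). If $w_{ij}\in[0,1]$, $\tau$ is a uniform permutation, and $X=\sum_iw_{i\tau(i)}$, then for $u>0$,
$$\Pr(|X-\mathbb EX|\ge u)\le2\exp\Big(-\frac{u^2}{4\mathbb EX+2u}\Big).\tag{10}$$

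**Lemma 10.** *For every schedule and every $\theta\in(0,1)$,*
$$(1-\theta)P\le\mathbb ES_p(A)+9(k+1)\Lambda/\theta.$$

*Proof.* **Fix the training times.** Let $B$ be a fixed set of $j$ times, and condition on the tasks at those times. This fixes all libraries $B_t$, and the other tasks remain uniformly permuted. Let
$$X_B=\sum_{t\notin B}p(B_t,x_t)\le S_p(B),$$
and let $\mu_B$ be its conditional mean. Each summand has conditional mean at least $R(B_t)-j/n$, so
$$\mu_B\ge\sum_{t=1}^nR(B_t)-2j.$$
For $r>0$, apply (10) with $u=\theta\mu_B+r$. Since $4\mu_B+2u\le6u/\theta$,
$$\Pr\big((1-\theta)\mu_B-X_B\ge r\big)\le2e^{-\theta r/6}.$$

**Allow the times to depend on the order.** Define
$$\Xi=\max_B\Big\{\frac\theta6\big((1-\theta)\mu_B-X_B\big)-|B|\ln n\Big\}.$$
Because $\sum_Bn^{-|B|}\le e$, we have $\Pr(\Xi>z)\le2e^{1-z}$ for $z>0$. Thus $\mathbb E\,\Xi\le3$. Taking $B=A$ gives
$$(1-\theta)P\le\mathbb ES_p(A)+2k+\frac6\theta(k\ln n+3).$$
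The claim follows from $\Lambda\ge\max\{2,1+\ln n\}$. ∎

### A.4 Proofs of the upper bounds

**Prove Theorem 1(a) and Corollary 3.** There are at most $T$ scouts, and their rates sum to at most $4/3$. The blocks of $q$ trainings cost at most the cumulative loss. By Lemma 6, the expected cost is at most $2$ plus six times the expected total loss. It therefore suffices to bound the expected loss $W$ on one workload, from any starting state.

First suppose that $\kappa^2\le\sqrt T$. Choose the least $j$ with $\kappa_j\ge\kappa$, which exists in the given range. Scout $j$ is valid, and
$$p\le\kappa_j^2\,\ell,\qquad h=12\kappa_j^2,\qquad \Lambda\le\kappa_j^2\le\max\{\Lambda,4\kappa^2\}.$$
Take an optimal schedule. The second bound in (9) and Lemma 10 with $\theta=1/2$ give
$$W\le8\kappa_j^2\,\mathbb ES(A)+144(k+1)\Lambda+48\kappa_j^2k\le192\,\kappa_j^2\,(1+\mathbb E\,\mathrm{OPT}).$$

We next prove a bound for every $\kappa$. If $n\le q$, then $W\le q$. Otherwise, let $\tau$ be the first round of this workload in which the cumulative loss reaches a new multiple of $q$, capped at $n-q$. Let $D=\{x_{\tau+1},\dots,x_{\tau+q}\}$. Given the history through $\tau$, this set has the same distribution as the set of the last $q$ tasks. It is therefore a uniform $q$-subset of $V$.

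The loss through round $\tau+q$ is at most $2q+1$. If any rounds remain, the learner has trained on all of $D$. With $f_t=\mathbb E\ell(Z_{t-1},x_t)$, we obtain
$$W\le2q+1+\mathbb E\sum_{y\notin D}\ell(D,y)=2q+1+(n-q)f_{q+1}.$$
The sequence $f_t$ is nonincreasing, and $\sum_tf_t\le\mathbb E\,\mathrm{OPT}$ because $A_t\subseteq Z_{t-1}$. Hence $W\le2q+1+\sqrt T\,\mathbb E\,\mathrm{OPT}$.

Taking the better bound proves Theorem 1(a). Conditioning on the state at the start of each workload and summing proves Corollary 3. ∎

**Prove the upper bounds in Theorem 2.** The training bound is Lemma 6. Inequality (2) follows from (8), since $R\le\kappa^2\bar\ell$ and $h+2\le13\Lambda/\eta$. Combine Lemma 6, the first bound in (9), and Lemma 10 with $\theta=\eta$. Since $(1+3\eta)/(1-\eta)\le1+6\eta$, every valid forecast satisfies
$$\mathbb E\,\mathrm{cost}\le(1+6\eta)\,\mathbb ES_p(A)+C\Lambda^2(k+1)/\eta.\tag{11}$$
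Now use $S_p\le\kappa^2S$. ∎

**Prove Corollary 4.** Draw all validation results in advance, independently of the order. By Hoeffding's inequality and a union bound, all measured losses are within $\gamma$ of their means with probability at least $1-n^{-2}$.

Condition on measurements with this property. The stated forecast is valid for the measured losses. It is at most $\kappa^2$ times the true loss plus $(2\kappa+1)\gamma$. Each true service loss exceeds the measured one by at most $\gamma$. Apply (11) to the measured workload. The exceptional event adds at most $2/n$ to the expected cost. ∎

### A.5 Proofs of the lower bounds

Each construction assigns independent types to the tasks. An inequality between costs averaged over these workloads implies the same inequality for some fixed workload. In the first three constructions, the types are *hard*, *hub*, and *plain*. The comparison schedule trains only on the first hub.

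**Block a reuse-first learner.** Give each type probability $1/3$, and let $b=1$. Losses are symmetric. They equal $1$ on hard–hard and hard–plain pairs, and $0$ otherwise. The comparison schedule has expected cost at most $4$.

Before its first training, the learner has observed nothing about the types. With probability at least $1/3$, it either never trains or trains first on a plain task. In the latter case it never trains on a hub, because a stored specialist has loss zero there. In every round, the library thus has no hub with probability at least $1/3$. The expected loss is at least $n/9$, which proves Theorem 1(c).

**Force the logarithm.** Let hard tasks and hubs each have probability $\rho=n^{-1/2}$. The base loss is $1$ on hard tasks and $0$ otherwise. Losses are symmetric. They equal $1$ on hard–hard pairs, independent fair bits on hard–plain pairs, and $0$ otherwise. In expectation at most one hard task precedes the first hub, so $\mathbb E\,\mathrm{OPT}\le2$.

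Let $j=\lfloor\frac14\log_2n\rfloor$. A hub always gives the all-zero observation. While the library has at most $j$ members, a plain task gives that observation with probability at least $2^{-j}$, whatever the past. The probability that one of the first $j$ trainings is on a hub is therefore at most
$$\frac{j\rho2^j}{1-2\rho}=o(1).$$

If $\mathbb EN\ge j/4$, the cost is $\Omega(\log n)$. Otherwise, for large $n$, the final library has at most $j$ members and no hub with probability at least $1/2$. In any round with such a library, the conditional expected loss is at least $\rho2^{-j}$. The total expected loss is then at least $n^{1/4}/2$. In both cases the ratio is $\Omega(\log n)$.

**Force the factor $\kappa^2$.** Give hard tasks probability $1/2$ and hubs probability $\rho\le1/2$. For $s\le\kappa^{-2}$, use the following $\kappa$-reciprocal losses.

| Model | On a hard task | On a hub or plain task |
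|---|---|---|
| Base | $\kappa^2s$ | $0$ |
| Hub specialist | $s$ | $0$ |
| Plain specialist | $\kappa^2s$ | $0$ |
| Hard specialist | $\kappa^2s$ | $\kappa s$ |

Hubs and plain tasks give identical observations on arrival. The probability of ever training on a hub is therefore at most $2\rho\,\mathbb EN$. Whenever $n\kappa^2s\rho\le1$,
$$\mathbb E\,\mathrm{cost}\ge\mathbb EN+\frac{n\kappa^2s}2\,(1-2\rho\,\mathbb EN)\ge\frac{n\kappa^2s}2.$$
The comparison schedule has $|A|\le1$ and $\mathbb ES(A)\le\kappa^2s/(2\rho)+ns/2$.

For $\kappa^2\le\sqrt n$, take $s=1/n$ and $\rho=n^{-1/2}$. Then $\mathbb E\,\mathrm{OPT}\le2$, and the ratio is at least $\kappa^2/6$. For larger $\kappa$, use the construction with $\kappa=n^{1/4}$. Since $\Gamma\le\min\{\kappa^2,\sqrt n\}+\log n$, these bounds and the previous construction prove Theorem 1(b) for large $n$. For bounded $n$, the workload with all losses equal to $1$ gives ratio at least $2/3$.

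For fixed $\kappa$ and large $n$, take instead $s=n^{-1/2}$ and $\rho=n^{-3/4}$. Every learner pays at least $\kappa^2\sqrt n/2$, while $\mathbb ES(A)\le(1+o(1))\sqrt n/2$. This proves that the factor $\kappa^2$ in Theorem 2 is optimal.

**Force the regret.** Let $\rho=(nk)^{-1/2}$. A task belongs to each of $k$ disjoint groups with probability $\rho$, and otherwise belongs to no group. Specialist losses are $0$ within a group and $1$ elsewhere, and $b=1$.

Suppose that $k'$ groups are absent from the library and the current task gives the all-ones observation. It belongs to an absent group with probability
$$\frac{k'\rho}{1-k\rho+k'\rho}\le k\rho.$$
Only training on an absent group reduces the loss, and doing so saves at most $\rho n$ in expectation. The total expected saving is at most $k\rho^2n\,\mathbb EN=\mathbb EN$. Hence $\mathbb E\,\mathrm{cost}\ge n$.

The schedule that trains on the first member of each group has expected cost at most $n-\sqrt{nk}+2k$. For $k\le n/16$, the regret is at least $\sqrt{nk}/2$. This completes the proof of Theorem 2. ∎
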